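# The Exact Sampling Limit of Integral-Compensated Bearing-only Circumnavigation for Compensator Gains up to One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a discrete-time algorithm of Sui and Deghat that localizes and circles a stationary target using noise-free bearings. Its compensator removes the orbit bias without using the sampling interval $T$, but the known convergence theorem requires a compensator gain that vanishes with $T$. For every gain in $(0,1/2]$, we determine exactly which sampling intervals give exponential convergence from all initial conditions. At each of these intervals the convergence rate is explicit and independent of the initial condition. Every other gain in $(0,1)$ also works when sampling is sufficiently fast. Some gain restriction is unavoidable: for gains close to one, there are parameters for which the desired orbit is locally stable while an open set of initial conditions converges to a radial oscillation of period seven.

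*Index Terms:* Bearing-only measurements, circumnavigation, discrete-time control, global convergence.

## I. INTRODUCTION

An agent that monitors an uncooperative target may have to circle it without knowing where it is. Bearing sensors suit this task because they are passive and inexpensive. They give no range, however, so the agent's own motion must supply the missing information. This is the problem of *Bearing-only Target Localization and Circumnavigation* (BoTLC).

The estimator-controller pair of Deghat et al. [1], [2] solves the problem in continuous time. Later continuous-time work includes a scalar estimator [3] and a realization of it that needs no bearing rates [4].

When the controller of [1], [2] is run with a sampling interval $T$, the agent settles on a circle that is too large. As reviewed in [5], Chen et al. [6] cancel this bias with a correction computed from $T$, and Wang et al. [7] analyze the bias without removing it. The closest work to ours is that of Sui and Deghat [5], who introduce an adaptive compensator whose update does not involve $T$. They prove exponential convergence when

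$$k_cT\le1,\qquad T<T^*:=\frac{2k_c}{k_c^2+(k_\omega/d^*)^2},\qquad k_\zeta<\frac{k_cT}{2+k_cT}. \tag{1}$$

Here $k_c,k_\omega,k_\zeta$ are the radial, tangential and compensator gains, and $d^*$ is the desired radius. To our knowledge, this is the best available guarantee for a compensator that does not use $T$.

The last condition in (1) brings $T$ back into the tuning, and no fixed $k_\zeta$ satisfies it for all small $T$. We leave the algorithm unchanged and strengthen the theorem as follows.

- **Exact sampling limit.** For every $k_\zeta\in(0,1/2]$, exponential convergence holds from all initial conditions *if and only if* $T<T^*$, or $T=T^*$ and $k_cT>1$. We call these intervals admissible. They include intervals with $1<k_cT<2$ when $k_\omega<k_cd^*$.
- **Larger gains.** For admissible $T$, any $k_\zeta\in(0,1)$ works if $k_\zeta r_\infty\le d^*/2$, where $r_\infty<d^*$ is the limiting reference radius. It also works if $k_cT$ is below a positive threshold that depends only on $k_\zeta$.
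- **Explicit rate.** In all these cases the errors are $O(\lambda^k)$ for every $\lambda>\lambda_*$, where $\lambda_*<1$ is computed from two quadratics. The rate in [5] may depend on the initial condition.
- **An obstruction.** For every $k_\zeta$ close enough to one, there are parameters satisfying the first two conditions in (1) for which global convergence fails.

## II. PRELIMINARIES

### A. Background and Notation

The target is at an unknown fixed point $\mathbf x\in\mathbb R^2$. The agent knows its position $\mathbf y_k$ and moves according to $\mathbf y_{k+1}=\mathbf y_k+T\mathbf u_k$. It measures the bearing $\boldsymbol\varphi_k=(\mathbf x-\mathbf y_k)/d_k$, where $d_k=\|\mathbf x-\mathbf y_k\|$. The vector $\bar{\boldsymbol\varphi}_k$ is $\boldsymbol\varphi_k$ turned clockwise by $\pi/2$.

Given an estimate $\hat{\mathbf x}_k$, put $\tilde{\mathbf x}_k=\hat{\mathbf x}_k-\mathbf x$, $\hat d_k=\|\hat{\mathbf x}_k-\mathbf y_k\|$ and $\varrho_k=d_k-\hat d_k$. We write $t^+=\max\{t,0\}$.

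The algorithm of [5], written with the reference radius $r_k$, is

$$\begin{aligned}
\hat{\mathbf x}_{k+1}&=\hat{\mathbf x}_k+k_x\bar{\boldsymbol\varphi}_k\bar{\boldsymbol\varphi}_k^\top(\mathbf y_k-\hat{\mathbf x}_k),\\
\mathbf u_k&=k_c(\hat d_k-r_k)\boldsymbol\varphi_k+k_\omega\bar{\boldsymbol\varphi}_k,\\
r_{k+1}&=\frac{r_k}{1+k_\zeta(\hat d_k-d^*)/d^*},\qquad r_0=d^*.
\end{aligned}\tag{2}$$

The compensator state of [5] is $d^*-r_k$. Throughout, $d^*,k_c,k_\omega,T>0$, $k_x\in(0,2)$ and $k_\zeta\in(0,1)$. An *initial condition* is a pair $(\mathbf y_0,\hat{\mathbf x}_0)$ with $d_0>0$.

### B. Problem Statement

**Problem 2.1.** Find the parameters for which, under (2), both $\tilde{\mathbf x}_k$ and $d_k-d^*$ tend to zero exponentially from every initial condition.

### C. Motivation: Shortcomings of the Existing Guarantee

Theorem 4.1 of [5] gives the sufficient condition (1). For fixed gains, it confines $T$ to the window

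$$\frac{2k_\zeta}{k_c(1-k_\zeta)}<T\le\frac1{k_c},\qquad T<T^*.$$

This window is empty for $k_\zeta\ge1/3$. When it is nonempty, a faster sensor can take the system outside it. We will show that, for $k_\zeta\le1/2$, only the bound $T^*$ is a real limit.

## III. CLOSED-LOOP DYNAMICS

Define

$$\tau=k_cT,\qquad a=1-\tau,\qquad w=k_\omega T/d^*,\qquad \kappa=k_\zeta .$$

Then $a^2+w^2-1$ has the sign of $T-T^*$. Call $T$ **admissible** if $T<T^*$, or if $T=T^*$ and $\tau>1$. Equivalently,

$$w<1\quad\text{and}\quad -s\le a<s,\qquad\text{where } s:=\sqrt{1-w^2}. \tag{3}$$

For admissible $T$ we have $|a|<1$, and we set

$$r_\infty=\frac{s-a}{\tau}\,d^*\in(0,d^*),\qquad \mu=\frac{\kappa r_\infty}{d^*}\in(0,\kappa).$$

In all proofs, lengths are divided by $d^*$, so that $d^*=1$. Let

$$v_k=\tau r_k,\qquad g(d)=1+\kappa(d-1),\qquad S_k=ad_k+v_k+\tau\varrho_k,$$

and let $\mathbf z_k=[\boldsymbol\varphi_k^\top\tilde{\mathbf x}_k,\ \bar{\boldsymbol\varphi}_k^\top\tilde{\mathbf x}_k]^\top$. The control law gives $d_{k+1}\boldsymbol\varphi_{k+1}=S_k\boldsymbol\varphi_k-w\bar{\boldsymbol\varphi}_k$. Hence

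$$d_{k+1}=\sqrt{S_k^2+w^2},\qquad v_{k+1}=\frac{v_k}{g(\hat d_k)},\qquad \mathbf z_{k+1}=R_kD\mathbf z_k, \tag{4}$$

where

$$D=\operatorname{diag}(1,1-k_x),\qquad R_k=\frac1{d_{k+1}}\begin{bmatrix}S_k&-w\\ w&S_k\end{bmatrix},\qquad \hat d_k=\|\mathbf z_k+[d_k,0]^\top\|.$$

The system (4) is autonomous, and $R_k$ is a rotation. It is well defined for all $k$, because $d_{k+1}\ge w$ and $g(\hat d_k)\ge1-\kappa$. On the invariant set $\mathbf z=0$ it reduces to the *nominal map*

$$F(d,v)=\Big(\sqrt{(ad+v)^2+w^2},\ \frac{v}{g(d)}\Big). \tag{5}$$

For admissible $T$, this map has the fixed point $(1,v_\infty)$ with $v_\infty=s-a>0$.

**Proposition 3.1.** *If $T$ is not admissible, then for every $k_\zeta\in(0,1)$ there is an initial condition for which $d_k-d^*$ does not tend to zero exponentially. If $T>T^*$, it can be chosen so that $\liminf d_k>d^*$.*

*Proof.* Take $\hat{\mathbf x}_0=\mathbf x$, so that the trajectory follows $F$.

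Suppose $T>T^*$, and let $2\epsilon=\sqrt{a^2+w^2}-1>0$. If $d_k\ge1$ and $v_k\le\epsilon$, then $v_{k+1}\le v_k$ and

$$d_{k+1}\ge\sqrt{a^2d_k^2+w^2}-v_k\ge1+\epsilon.$$

These two conditions therefore persist. They hold at $k=1$ when $d_0$ is large, since $v_1\to0$ as $d_0\to\infty$, and either $d_1\to\infty$ or $a=0$ and $d_1\ge w>1$.

Suppose $T=T^*$ and $a\ge0$. If $d_k\to1$ exponentially, then $\sum|\ln g(d_k)|<\infty$, so $v_k$ tends to some $v>0$. In the limit, $1=(a+v)^2+w^2>a^2+w^2=1$, a contradiction. ∎

## IV. STABILITY ANALYSIS

**Assumption 4.1.** The sampling interval $T$ is admissible.

We first show that trajectories stay in a compact set. The two-step upper bound on $v_k$ below adapts the argument of [5, Lem. 4.2].

**Lemma 4.1.** *Under Assumption 4.1, $\mathbf z_k\to0$ exponentially, and $(d_k,v_k)$ stays in a compact subset of $(0,\infty)^2$.*

*Proof.* We have $|\varrho_k|\le\|\mathbf z_k\|\le\varepsilon:=\|\mathbf z_0\|$. Since $|a|<1$ and $\tau<2$,

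$$v_k=S_k-ad_k-\tau\varrho_k\le\hat d_k+\hat d_{k+1}+4\varepsilon.$$

Consequently

$$v_{k+2}\le\frac{\hat d_k+\hat d_{k+1}+4\varepsilon}{(1-\kappa)^2+\kappa(1-\kappa)(\hat d_k+\hat d_{k+1})},$$

which is bounded. From $w\le d_{k+1}\le|a|d_k+v_k+2\varepsilon+w$, we see that $d_k$ is bounded above and away from zero.

The sine $w/d_{k+1}$ of the rotation $R_k$ is thus bounded away from zero. For a rotation $R$ with nonzero sine, $\|DRD\|<1$. Indeed, $\|DRD\mathbf z\|=\|\mathbf z\|$ forces the second components of both $\mathbf z$ and $R\mathbf z$ to vanish, and hence $\mathbf z=0$. By compactness, $\sup_k\|DR_kD\|<1$. So $\mathbf z_k\to0$ exponentially, and $\sum|\varrho_k|<\infty$.

It remains to bound $v_k$ from below. Put $e_k=d_k-1$ and $v_\flat=s-a^+>0$, and suppose $v_k\le v_\flat$. Then

$$|ad_k+v_k|\le s+|a|e_k^+.$$

For $a\ge0$ this is immediate. For $a<0$ it follows from $|ad_k+v_k|\le\max\{s,|a|d_k\}$ and $|a|\le s$. Since $e_{k+1}^+\le(|S_k|-s)^+$, we obtain

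$$e_{k+1}^+\le|a|e_k^++\tau|\varrho_k|.$$

Therefore, over any run of consecutive indices with $v_k\le v_\flat$, the sum of $e_k^++|\varrho_k|$ is at most a constant $C_0$ that does not depend on the run. As $\ln(v_k/v_{k+1})\le e_k^++|\varrho_k|$, the value of $v_k$ drops by at most the factor $\exp(-C_0)$ during the run. Each maximal run starts with $v_k\ge\min\{v_0,\ v_\flat/\sup_jg(\hat d_j)\}$. Hence $\inf v_k>0$. ∎

Let $\Omega$ be the set of limit points of $(d_k,v_k)$. By Lemma 4.1, it is a nonempty compact subset of $(0,\infty)^2$. Because $\varrho_k\to0$, it satisfies $F(\Omega)=\Omega$.

Let $\lambda_*$ be the largest modulus of a root of the two polynomials

$$\begin{aligned}
\chi_r(\lambda)&=\lambda^2-(1+as)\lambda+as+\kappa s(s-a),\\
\chi_x(\lambda)&=\lambda^2-(2-k_x)s\lambda+1-k_x.
\end{aligned}\tag{6}$$

**Lemma 4.2.** *Under Assumption 4.1, $\lambda_*<1$, and the equilibrium $(1,v_\infty,0)$ of (4) is locally exponentially stable. If $(1,v_\infty)\in\Omega$, then the trajectory converges to this equilibrium with error $O(\lambda^k)$ for every $\lambda\in(\lambda_*,1)$.*

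*Proof.* The system (4) is smooth near the equilibrium. Its Jacobian there is block triangular, with diagonal blocks

$$\begin{bmatrix}as&s\\-\kappa(s-a)&1\end{bmatrix},\qquad \begin{bmatrix}s&-w\\w&s\end{bmatrix}D.$$

Their characteristic polynomials are $\chi_r$ and $\chi_x$. Both satisfy $\chi(1)>0$, $\chi(-1)>0$ and $\chi(0)<1$, so their roots lie in the open unit disc.

Choose a norm in which the Jacobian has norm less than $\lambda$. On a small ball about the equilibrium, each step multiplies the error by at most $\lambda$. If $(1,v_\infty)\in\Omega$, the trajectory enters this ball, since $\mathbf z_k\to0$. ∎

It therefore suffices to show that $\Omega$ contains the fixed point.

In the next two lemmas and in the proof of the theorem, $(d_k,v_k)_{k\in\mathbb Z}$ denotes an orbit of $F$ inside $\Omega$. Since $F(\Omega)=\Omega$, such an orbit passes through any point of $\Omega$ at any prescribed index. Along it, $S_k=ad_k+v_k$. Set

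$$g_k=g(d_k),\qquad E_k=g_k-1,\qquad U_k=\kappa v_k,\qquad U_\infty=\kappa v_\infty=\tau\mu.$$

From $d_{k+1}^2-1=S_k^2-s^2$ we obtain

$$U_{k+1}=\frac{U_k}{g_k},\qquad E_{k+1}=\sigma_k\xi_k, \tag{7}$$

where

$$\xi_k=\kappa(S_k-s)=aE_k+U_k-U_\infty,\qquad \sigma_k=\frac{S_k+s}{d_{k+1}+1}\in(-1,1).$$

If $E_{k+1}\le0$, then $|S_k|\le s$, so $\xi_k\le0$. Thus

$$g_{k+1}\le1\ \Longrightarrow\ U_k\le(E_{k+1}+\mu)-a(E_k+\mu). \tag{8}$$

We also use the function

$$I(g,U)=g+U+\frac{1+U}{g},\qquad I_k=I(g_k,U_k).$$

It is the first integral of May's host–parasitoid equation at its critical parameter; see [8] for that equation. Substituting $U_{k+1}=U_k/g_k$ gives

$$I_{k+1}-I_k=-\ell_k\Big(1-\frac1{g_kg_{k+1}}\Big),\qquad \ell_k:=g_k+U_k-g_{k+1}. \tag{9}$$

**Lemma 4.3.** *Suppose Assumption 4.1 holds and $\tau\le1$. On $\Omega$,*

$$a<\sigma_k<1,\qquad 1-\mu<g_k\le\frac2{1-\kappa}.$$

*If $\mu\le1/2$, then also $g_k\le3$.*

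*Proof.* Here $a\ge0$ and $S_k>0$. Choose an orbit on which $d_1$ is the minimum of $d$ over $\Omega$. Then $d_1^2>a^2d_1^2+w^2$, so $d^2>a^2d^2+w^2$ throughout $\Omega$. This has two consequences.

- We have $S_k>ad_{k+1}$. Together with $s>a$, this gives $\sigma_k>a$.
- We have $d_{k+1}\le\sqrt{a^2d_k^2+w^2}+v_k<d_k+v_k$, that is, $\ell_k>0$.

If the minimal value $E_1$ is negative, then $E_1\ge\xi_0>aE_1-\tau\mu$. Hence $g>1-\mu$ on $\Omega$.

Now suppose $g_k\le1$. By (8), $U_{k-1}\le g_k-1+\mu$, and so

$$U_{k+1}=\frac{U_{k-1}}{g_{k-1}g_k}\le\frac{\mu}{1-\mu}\le\frac{\kappa}{1-\kappa}.$$

When $\mu\le1/2$ this can be improved. In that case $g_j\le1$ implies $U_{j-1}\le g_j-\frac12$ and $U_j\le2g_j-1$. It follows that $g_{k-1}\ge(1+U_{k-1})/2$: use the second inequality with $j=k-1$ if $g_{k-1}\le1$, and use $U_{k-1}\le\frac12$ otherwise. Therefore

$$U_{k+1}\le\frac{2U_{k-1}}{(1+U_{k-1})g_k}\le\frac{4g_k-2}{g_k(2g_k+1)}\le\frac23.$$

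The last step is equivalent to $(2g_k-3)(g_k-1)\ge0$.

So $g_k\le1$ implies $U_k\le U_{k+1}\le\beta$. We may always take $\beta=\kappa/(1-\kappa)$, and we may take $\beta=2/3$ if $\mu\le1/2$.

If $\Omega\cap\{g\ge1\}$ is nonempty, choose an orbit that attains the maximum of $I$ over this set at index $1$. If $g_0>1$, then (9) gives $I_0>I_1$, which is impossible. So $g_0\le1$, and hence $U_1\le\beta$ and $1\le g_1\le g_0+U_0\le1+\beta$. By convexity in $g_1$,

$$I_1\le g_1+\beta+\frac{1+\beta}{g_1}\le2+2\beta.$$

Thus $g+1/g\le2+2\beta$ wherever $g\ge1$ on $\Omega$. The two choices of $\beta$ give the two upper bounds. ∎

For $\tau>1$ the quantity $S_k$ can be negative, and we must rule out $\sigma_k\le0$.

**Lemma 4.4.** *Suppose Assumption 4.1 holds, $\tau>1$ and $\mu\le1/2$. Let $b=-a\in(0,s]$. On $\Omega$,*

$$0<\sigma_k<1,\qquad U_k\le\max\{1,2b\}.$$

*Proof.* Put $m=1-\mu$. Since $d\ge w\ge1-s\ge1-r_\infty$, we have $g\ge m$ on $\Omega$.

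Choose an orbit on which $U_2$ is the maximum of $U$ over $\Omega$. Then $g_1\le1$, and (8) gives $U_0\le(g_1-m)+b(g_0-m)$. Hence

$$mU_2\le\Big(1-\frac m{g_1}\Big)\frac m{g_0}+b\Big(1-\frac m{g_0}\Big)\frac m{g_1}\le\mu\frac m{g_0}+b\Big(1-\frac m{g_0}\Big)\le\max\{\mu,b\}.$$

This proves the bound on $U$. It also shows that $U\le1/m\le1+2\mu$.

Call an index $k$ *exceptional* if $S_k\le-s$, that is, if $\sigma_k\le0$. At such an index,

$$0<v_k\le bd_k-s\le b(d_k-1),\qquad 0\le d_{k+1}-1\le|S_k|-s<b(d_k-1). \tag{10}$$

Next choose an orbit on which $E_1$ is the maximum of $E$ over $\Omega$. By (10), the index $0$ is not exceptional. If $E_1>0$, then

$$E_1\le\xi_0=U_0-\mu-b(g_0-m)\le1+\mu.$$

So $-\mu\le E\le1+\mu$ on $\Omega$.

Suppose some orbit has an exceptional index. The earlier indices cannot all be exceptional, since (10) would then make $d_k$ unbounded as $k\to-\infty$. So some $k$ is exceptional while $k-1$ is not.

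Since $d_k>1$, we get $S_{k-1}=\sqrt{d_k^2-w^2}\ge sd_k\ge bd_k$. Together with (10), this gives

$$b(d_k-1)g_{k-1}\ge v_kg_{k-1}=S_{k-1}+bd_{k-1}\ge b(d_k+d_{k-1}).$$

Multiplying by $\kappa/b$ yields $E_{k-1}(E_k-1)\ge2\kappa$. However, $0<E_k\le1+\mu$ and $-\mu\le E_{k-1}\le1+\mu$. The left side is therefore at most $\mu(1+\mu)<2\kappa$, a contradiction. ∎

**Theorem 4.1.** *There is a function $\bar\tau:(0,1)\to(0,1/2]$ with the following property. Let $k_x\in(0,2)$ and $k_\zeta\in(0,1)$, let $T$ be admissible, and suppose at least one of the following holds:*

*(a) $k_\zeta r_\infty\le d^*/2$;*

*(b) $k_cT\le\bar\tau(k_\zeta)$.*

*Then, under (2), for every initial condition and every $\lambda\in(\lambda_*,1)$ there is $C>0$ such that*

$$\|\tilde{\mathbf x}_k\|+|d_k-d^*|+|r_k-r_\infty|\le C\lambda^k,\qquad k\ge0.$$

*In particular, for $k_\zeta\le1/2$, the errors $\tilde{\mathbf x}_k$ and $d_k-d^*$ tend to zero exponentially from every initial condition if and only if $T$ is admissible.*

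*Proof.* The last sentence follows from case (a), the inequality $r_\infty<d^*$ and Proposition 3.1. For the rest, Lemma 4.2 reduces the claim to $(1,v_\infty)\in\Omega$. Condition (a) says that $\mu\le1/2$. There are three parts.

- **Part I** treats (a) for $\tau>1$ with a polyhedral norm.
- **Part II** treats (a) for $\tau\le1$ by averaging over $\Omega$.
- **Part III** treats (b) by combining these averages with (9).

**Part I.** Let $\tau>1$ and $\mu\le1/2$. We follow the vertex method of [5], with different coordinates and a hexagon that depends on $b=-a$. With $Z_k=U_k-U_\infty$, (7) becomes

$$\begin{bmatrix}E_{k+1}\\Z_{k+1}\end{bmatrix}=M_k\begin{bmatrix}E_k\\Z_k\end{bmatrix},\qquad M_k=\begin{bmatrix}-b\sigma_k&\sigma_k\\-c_k&1\end{bmatrix},\qquad c_k=U_{k+1}.$$

Put $\theta=1-b/2\in(1/2,1)$. Since $2b\theta=b(2-b)<1$, Lemma 4.4 gives $0<c_k<1/\theta$ and $0<\sigma_k<1$. The norm

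$$W(E,Z)=\max\Big\{|Z|,\ \frac{|E-\theta Z|}{\theta},\ \frac{|E-(1-\theta)Z|}{\theta}\Big\}$$

has as its unit ball the hexagon with vertices $\pm(\theta,0)$, $\pm(1,1)$ and $\pm(0,1)$. We examine their images, omitting the index $k$.

- The image of $(\theta,0)$ has norm $\max\{\theta c,\ |b\sigma-\theta c|,\ |b\sigma-(1-\theta)c|\}<1$.
- The image of $(1,1)$ has norm $\max\{|1-c|,\ |h-t(1-c)|:t=1,(1-\theta)/\theta\}$, where $h=\sigma(1-b)/\theta$. Here $0<h<2-1/\theta$, $1-1/\theta<1-c<1$ and $0<t\le1$. This norm is therefore less than one.
- The image of $(0,1)$ is $\sigma(1,1)+(1-\sigma)(0,1)$, which has norm one.

So no $M_k$ increases $W$. The second and third items also show that $M_{k+1}M_k$ maps $(0,1)$ to a vector of norm less than one. Hence $M_{k+1}M_k$ strictly decreases the norm of every nonzero vector. A point that minimizes $W$ over $\Omega$ must then have $W=0$, and it is the fixed point.

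**Part II.** Let $\tau\le1$.

*Step 1: Averaged identities.* This step does not use (a). By the Krylov–Bogolyubov theorem [9, Cor. 6.9.1], a continuous self-map of a nonempty compact metric space has an invariant Borel probability measure. Fix such a measure for $F$ on $\Omega$, and write $\langle\cdot\rangle$ for the average.

Regard $p=g_0$, $q=g_1$ and $U=U_0$ as functions of the initial point. Put $E=q-1$ and $\Delta=q-p$. The variables $p$ and $q$ have the same distribution. From $\langle\ln U_0-\ln U_1\rangle=0$ and $\langle U_1-U_2\rangle=0$ we obtain

$$\langle\ln p\rangle=\langle\ln q\rangle=0,\qquad \Big\langle\frac{UE}{pq}\Big\rangle=0. \tag{11}$$

By (7) and Lemma 4.3,

$$U=U_\infty+\eta E+a\Delta,\qquad \eta:=\frac1{\sigma_0}-a\ge\tau. \tag{12}$$

Since $\Delta E/(pq)=q/p-1-1/p+1/q$, substituting (12) into (11) gives

$$aB+\Big\langle\frac{\eta E^2+\tau\mu E}{pq}\Big\rangle=0,\qquad B:=\Big\langle\frac qp-1-\ln\frac qp\Big\rangle\ge0. \tag{13}$$

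It suffices to prove that $q=1$ almost surely. For then $p=1$ and, by (12), $U=U_\infty$ almost surely, so the fixed point lies in $\Omega$.

*Step 2: A rearrangement.* Now assume $\mu\le1/2$, so that $p,q\in[1/2,3]$. By (13), $\langle(E^2+\mu E)/(pq)\rangle\le0$. This forces $\langle E/(pq)\rangle\le0$, so the inequality remains true with $1/2$ in place of $\mu$:

$$\langle A(q)/p\rangle\le0,\qquad A(t):=\frac{(t-1)(t-\frac12)}{t}.$$

The function $A$ decreases up to $t_0=1/\sqrt2$ and increases afterwards. Thus $f(t)=A(\max\{t,t_0\})$ is nondecreasing and $f\le A$.

We apply a rearrangement argument of the kind used for monotone nonlinearities in absolute stability theory [10]. With $\Gamma(t)=\int_1^tf(y)y^{-2}\,dy$, monotonicity gives

$$\Gamma(q)-\Gamma(p)\le f(q)\Big(\frac1p-\frac1q\Big).$$

The left side has average zero. Using (11) as well, we find

$$0\ge\Big\langle\frac{f(q)}p\Big\rangle\ge\Big\langle\frac{f(q)}q\Big\rangle=\langle\rho(q)\rangle,\qquad \rho(t):=\frac{f(t)}t-\frac12\ln t. \tag{14}$$

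*Step 3: Positivity of $\rho$.* On $[t_0,3]$,

$$\rho'(t)=\frac{(t-1)(2-t)}{2t^3},\qquad \rho(1)=0,\qquad \rho(3)=\frac59-\frac{\ln3}2>0.$$

So $\rho>0$ on $[t_0,3]\setminus\{1\}$. On $[1/2,t_0]$, the function $t\rho(t)=A(t_0)-\frac12t\ln t$ is decreasing, so $\rho>0$ there too. Now (14) implies that $q=1$ almost surely.

**Part III.** Fix $\kappa\in(0,1)$, let $\tau\le1/2$, and keep the notation of Part II, Step 1. All constants in this part, including those in $O(\cdot)$, depend only on $\kappa$. Lemma 4.3 gives

$$p,q\in\Big[1-\kappa,\frac2{1-\kappa}\Big],\qquad \tau\le\eta\le\frac1a-a\le3\tau.$$

In particular, $U=O(1)$ by (12).

*Step 1: Increments are small on average.* We have $B\ge c_1\langle\Delta^2\rangle$ for some $c_1>0$. Also $E/(pq)-\ln q=O((p-1)^2+(q-1)^2)$. By (11) and (13),

$$aB\le-\tau\mu\Big\langle\frac E{pq}-\ln q\Big\rangle=O(\tau)\langle E^2\rangle.$$

Since $a\ge1/2$, it follows that

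$$\langle\Delta^2\rangle=O(\tau)\langle E^2\rangle. \tag{15}$$

*Step 2: A second identity.* Let $\Lambda$ be the inverse of $t\mapsto2\cosh\sqrt t$. The latter function is entire and has positive derivative on $[0,\infty)$. So $\Lambda$ is smooth on a neighborhood of $[2,\infty)$, and $\Lambda(q+1/q)=(\ln q)^2$. For $p,q>0$ and $U\ge0$, define

$$\Theta(p,q,U)=\frac{1-1/(pq)}{\ln(pq)}\int_0^1\Lambda'\big((1-t)I(p,U)+tI(q,U/p)\big)\,dt,$$

where the first factor is taken to be $1$ at $pq=1$. This function is smooth and involves none of the system parameters. Since $\Lambda'(q+1/q)=2\ln q/(q-1/q)$,

$$\Theta(q,q,0)=1/q. \tag{16}$$

By (9), $\Lambda(I_1)-\Lambda(I_0)=-\ell_0\Theta\ln(pq)$, where $\Theta=\Theta(p,q,U)$. Put $\Theta_\infty=\Theta(1,1,U_\infty)$. Averaging and using (11), we get

$$\big\langle(\ell_0\Theta-U_\infty\Theta_\infty)\ln(pq)\big\rangle=0. \tag{17}$$

*Step 3: Expansion.* By (12), $\Theta=\Theta(q,q,U_\infty)+O(|\Delta|+\tau|E|)$. By (16) and $U_\infty\le\tau$, the function $q\mapsto\Theta(q,q,U_\infty)-1/q$ and its derivative are both $O(\tau)$. Hence

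$$\Theta=\frac1q+O(|\Delta|+\tau),\qquad \Theta-\Theta_\infty=-\frac Eq+O(|\Delta|+\tau|E|).$$

Moreover, $\ell_0=U-\Delta=U_\infty+\eta E-\tau\Delta$. Therefore

$$\ell_0\Theta-U_\infty\Theta_\infty=(\eta-U_\infty)\frac Eq+\tau\,O(|\Delta|+\tau|E|).$$

We know that $(1-\kappa)\tau\le\eta-U_\infty\le3\tau$ and $\ln(pq)=2\ln q+O(|\Delta|)$. We also have $2E(\ln q)/q\ge c_2E^2$ for some $c_2>0$. Insert these facts into (17) and divide by $\tau$:

$$0\ge(1-\kappa)c_2\langle E^2\rangle-C_1\big\langle|E||\Delta|+\Delta^2+\tau E^2\big\rangle\ge\big((1-\kappa)c_2-C_2\sqrt\tau\big)\langle E^2\rangle.$$

The last step uses (15) and the Cauchy–Schwarz inequality. Choose $\bar\tau(\kappa)\le1/2$ with $C_2\sqrt{\bar\tau(\kappa)}<(1-\kappa)c_2$. For $\tau\le\bar\tau(\kappa)$ we conclude that $q=1$ almost surely. ∎

**Remark 4.1.** Condition (1) implies that $T$ is admissible and $k_\zeta<1/3$. Case (a) therefore contains Theorem 4.1 of [5]. Case (b) shows that, for any fixed gains with $k_x\in(0,2)$ and $k_\zeta\in(0,1)$, all sufficiently small $T$ give global convergence.

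## V. EXAMPLES

### A. Comparison of the Guarantees

The numbers below are evaluated from the formulas above, not from simulation.

The example in [5] has $d^*=20$, $k_c=k_x=1$, $k_\omega=30$ and $T=0.5$. Condition (1) requires $k_\zeta<0.2$. Here $r_\infty/d^*\approx0.323$, so Theorem 4.1(a) allows every $k_\zeta\in(0,1)$. The gain $k_\zeta=0.15$ used in [5] gives $\lambda_*\approx0.975$, whereas $k_\zeta=0.9$ gives $\lambda_*\approx0.791$.

As a second example, take $k_c=1$, $k_\omega/d^*=0.2$ and $k_\zeta=0.15$. Condition (1) covers $6/17<T\le1$. By Theorem 4.1, the exact range is $0<T\le25/13$.

### B. Failure of Global Convergence for Gains Near One

Lemma 4.2 gives local stability for every $k_\zeta\in(0,1)$. The next result shows that (a) and (b) nevertheless cannot both be dropped.

The construction perturbs a periodic solution of May's equation. Solutions of period seven are known for that equation [11], as are stable periodic islands [12]. We need a nondegenerate elliptic solution that the algorithm can reach from $r_0=d^*$, so we construct one directly.

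**Proposition 5.1.** *Let $k_x=1$. There are $\tau\in(0,1)$ and $\epsilon>0$ with the following property. If $k_cT=\tau$, $0<k_\omega T<\epsilon d^*$ and $1-\epsilon<k_\zeta<1$, then $T<T^*$, and for a nonempty open set of initial conditions $d_k$ approaches a nonconstant sequence of period seven.*

*Proof.* *Step 1: An elliptic cycle.* For $0<a<1$ and the limiting values $(\kappa,w)=(1,0)$, the map (5) is equivalent to

$$d_k=\frac{v_k}{v_{k+1}},\qquad v_{k-1}v_{k+1}(a+v_k)=v_k^2.$$

This is May's equation for $v_k/a$, with parameter $1/a$. We look for a solution $v_k=a^{n_k}\nu_k$, with indices taken modulo $7$ and

$$(n_0,\dots,n_6)=(-2,-1,1,2,2,1,-1).$$

The equations become $\nu_{k-1}\nu_{k+1}h_k=\nu_k^2$, where

$$h_0=\nu_0+a^3,\qquad h_k=\begin{cases}\nu_k+a^2,&k=1,6,\\ 1+\nu_k,&k=2,5,\\ 1+a\nu_k,&k=3,4.\end{cases}$$

Let $\phi=(1+\sqrt5)/2$. At $a=0$ these equations have the solution

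$$(\nu_0,\dots,\nu_6)=(\phi^{-2},\phi^{-1},\phi,\phi,\phi,\phi,\phi^{-1}).$$

Their linearization in the variables $\ln\nu_k$ is $\psi_{k-1}+\psi_{k+1}=\gamma_k\psi_k$, with

$$(\gamma_0,\dots,\gamma_6)=(1,1,\gamma,2,2,\gamma,1),\qquad \gamma=\frac{5-\sqrt5}2.$$

Let $N(t)=\begin{bmatrix}t&-1\\1&0\end{bmatrix}$, and note that $N(1)^3$ is minus the identity. The monodromy matrix has determinant one and trace

$$-\operatorname{tr}\big(N(\gamma)^2N(2)^2\big)=2+4\gamma-3\gamma^2=\frac{11\sqrt5-21}2\in(-2,2).$$

Its eigenvalues are nonreal, so the linearization has no nonzero solution of period seven. By the implicit function theorem, for all small $a>0$ there is a positive cycle with nonreal multipliers.

Let $(d^\circ,v^\circ)$ be its point of index $3$. As $a\to0$, we have $d^\circ\to1$ and $v^\circ\sim\phi a^2$, while the distance at index $0$ tends to infinity. Define $\hat d^{\,\rm in}$ and $d^{\rm in}$ by

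$$g(\hat d^{\,\rm in})=\frac{\tau}{v^\circ},\qquad d^{\rm in}=\sqrt{(d^\circ)^2-w^2}+\tau(\hat d^{\,\rm in}-1). \tag{18}$$

At $(\kappa,w)=(1,0)$, the difference $\hat d^{\,\rm in}-d^{\rm in}=a\hat d^{\,\rm in}+\tau-d^\circ$ tends to infinity as $a\to0$. Fix $a>0$ so small that the distance is nonconstant on the cycle and $0<d^{\rm in}<\hat d^{\,\rm in}$.

*Step 2: The perturbed cycle is attracting.* Near the cycle, $F$ is smooth in $(d,v,\kappa,w)$, and $1$ is not a multiplier. The cycle therefore persists for $(\kappa,w)$ near $(1,0)$. So do its nonreal multipliers and the inequalities $0<d^{\rm in}<\hat d^{\,\rm in}$. For small $w$ we also have $T<T^*$.

Let $\kappa<1$ and $S=ad+v$. The Jacobian determinant of $F$ in the coordinates $(\ln d,\ln v)$ is

$$\frac{S}{S^2+w^2}\Big(ad+v\,\frac{\kappa d}{g(d)}\Big)\in(0,1).$$

The two multipliers are complex conjugates with product less than one, so both lie inside the unit circle.

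In the full system (4), the linearization along the cycle is block triangular. The product of the blocks $R_kD$ over one period has norm less than one, as in Lemma 4.1. The cycle is thus locally exponentially stable for (4).

*Step 3: The cycle is reachable.* Take $d_0=d^{\rm in}$, and take $\tilde{\mathbf x}_0$ perpendicular to $\boldsymbol\varphi_0$ with length $\sqrt{(\hat d^{\,\rm in})^2-(d^{\rm in})^2}$. Then $\hat d_0=\hat d^{\,\rm in}$, and $\mathbf z_1=0$ because $k_x=1$. By (18) and $r_0=1$, we have $(d_1,v_1)=(d^\circ,v^\circ)$. By continuity, all nearby initial conditions enter the basin of the cycle in one step. ∎

## VI. CONCLUDING REMARKS

For a stationary target and noise-free bearings, the compensator of [5] can be tuned without reference to the sampling interval. Every gain in $(0,1/2]$ gives global exponential convergence at each admissible interval, and no gain in $(0,1)$ does so at any other interval. Larger gains work when $k_\zeta r_\infty\le d^*/2$ or when sampling is fast enough, but gains near one can produce a stable radial oscillation.

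Two quantities remain undetermined. We have not computed the threshold $\bar\tau(k_\zeta)$. We also know only that the largest gain bound valid for all admissible parameters lies in $[1/2,1)$. Moving targets, noisy bearings and nonuniform sampling are left for future work.

## REFERENCES

[1] M. Deghat, I. Shames, B. D. O. Anderson, and C. Yu, "Target localization and circumnavigation using bearing measurements in 2D," in *Proc. 49th IEEE Conf. Decis. Control*, pp. 334–339, 2010.

[2] M. Deghat, I. Shames, B. D. O. Anderson, and C. Yu, "Localization and circumnavigation of a slowly moving target using bearing measurements," *IEEE Trans. Autom. Control*, vol. 59, pp. 2182–2188, 2014.

[3] S. Cao, R. Li, Y. Shi, and Y. Song, "A low-cost estimator for target localization and circumnavigation using bearing measurements," *J. Franklin Inst.*, vol. 357, pp. 9654–9672, 2020.

[4] D. Sui and M. Deghat, "A bearing-rate-free implementation of a scalar estimator for bearing-only target localization and circumnavigation," arXiv:2611.11948, 2026.

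[5] D. Sui and M. Deghat, "Integral compensation for discrete-time bearing-only target localization and circumnavigation," arXiv:2611.10762, 2026.

[6] Chen et al., 2022; cited as described in [5], where it is reference 32.

[7] Wang et al., 2024; cited as described in [5], where it is reference 33.

[8] G. Ladas, G. Tzanetopoulos, and A. Tovbis, "On May's host parasitoid model," *J. Difference Equ. Appl.*, vol. 2, pp. 195–204, 1996.

[9] P. Walters, *An Introduction to Ergodic Theory*. Springer, 1982.

[10] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, pp. 89–108, 1968.

[11] W. Sizer, "Periodicity in the May's host parasitoid equation," *Adv. Stud. Pure Math.*, vol. 53, pp. 333–337, 2009.

[12] M. Gidea, J. D. Meiss, I. Ugarcovici, and H. Weiss, "Applications of KAM theory to population dynamics," *J. Biol. Dyn.*, vol. 5, pp. 44–63, 2011.
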